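\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\ep}{\varepsilon_p}
\newcommand{\er}{\varepsilon_r}
\newcommand{\nm}[1]{\|#1\|_{L^2}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Linear Speedup for Parameter-Free Federated TD Learning with Markov Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Temporal Difference (TD) learning lets $N$ agents pool their updates to evaluate a policy. Naskar, Thoppe, Negi, and Gupta showed that, with Polyak--Ruppert averaging and a universal stepsize, $T$ rounds of Markovian sampling give a mean squared error of $\tilde O(1/(NT))$, up to a heterogeneity gap. We give a short, self-contained proof of their theorem. After the error is rescaled and corrected by a solution of the Poisson equation, it satisfies a one-step identity that we use twice. Squaring it gives an energy estimate, and summing it gives the rate. No matrix products, couplings, or last-iterate rates are needed. The proof treats the average-reward and discounted settings together, applies from the first iteration, and removes the logarithmic factors.
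\end{abstract}

\begin{IEEEkeywords}
Federated learning, Markov processes, Poisson equation, Polyak--Ruppert averaging, Temporal difference learning
\end{IEEEkeywords}

\section{Introduction}

In federated reinforcement learning, several agents explore their own environments and combine their updates through a server. The gain one hopes for is a linear speedup: with $N$ agents and $T$ rounds, the mean squared error should be of order $1/(NT)$. For TD learning, such a speedup is known when the environments coincide \cite{khodadadian,dalfabbro}. It persists, up to a heterogeneity gap, when they differ \cite{wang}. These results tune the stepsize using quantities that depend on the unknown transition probabilities.

Polyak--Ruppert (PR) averaging \cite{polyak,ruppert} is the classical way to avoid such tuning. Naskar, Thoppe, Negi, and Gupta \cite{naskar} proved that it succeeds for federated TD(0) with Markovian data and heterogeneous environments, under both the average-reward and the discounted criterion. Their proof is long. It unrolls the recursion into products of random matrices and splits the fluctuations into three auxiliary recursions. It then controls the resulting double sums by separating nearby from distant times and by a coupling. For the stability of the products and for the coupling, it relies on Durmus et al.~\cite{durmus}.

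Other methods are available for a single agent. Mitra \cite{mitra} gives a simple inductive analysis for tuned stepsizes. The Poisson equation, used in stochastic approximation since \cite{metivier}, yields mean-square bounds without logarithmic losses \cite{chen,agrawal}. With it, Haque, Khodadadian, and Maguluri \cite{haque} and Lauand and Meyn \cite{lauand} find the exact leading constant of the PR average, through covariance recursions and a refined noise decomposition, respectively. Closest to our argument is that of Lee and Orabona \cite{lee}, who also sum both the TD recursion and its square. They obtain high-probability bounds for a stepsize-weighted average in the discounted case, using summation by parts and an induction that keeps the iterates bounded. These works do not address the dependence on the number of agents.

In this work, we derive the theorem of \cite{naskar} from one identity. Let $\Delta_t$ be the error of the iterate, $(t+1)^{-\beta}$ the stepsize, and $A$ the mean TD matrix. We add a correction $p_t$ to the rescaled error $t^\beta\Delta_t$ so that $w_t:=t^\beta\Delta_t+p_t$ satisfies
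\[
w_{t+1}-w_t=-A\Delta_t+\text{martingale difference}+\text{small remainder}.
\]
Telescoping $\E\|w_t\|^2$ bounds $\sum_t t^\beta\,\E\|\Delta_t\|^2$. Telescoping $w_t$ then bounds $\sum_t\Delta_t$, which is $T$ times the error of the PR average.

The ingredients are classical. The noise decomposition is that of M\'etivier and Priouret \cite{metivier}. Absorbing its telescoping part into the state is the perturbation device of Kushner and Yin \cite{kushner}. Dividing a recursion by its stepsize and summing is a standard way to study averaging; see Bach and Moulines \cite{bach}. Our contributions are the following.

\begin{itemize}
\item \textbf{One Identity for Stability and Averaging}: The Markov dependence is handled once, in the definition of $w_t$. A summed energy estimate then replaces both the stability of matrix products and the rate of the last iterate. Independence of the agents enters through a single variance computation.

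\item \textbf{The Full Theorem, without Logarithms}: We keep the algorithms, assumptions, and stepsizes of \cite{naskar}. Our bounds are explicit, hold for every $T\ge1$, and have heterogeneity gaps no larger than the original ones.

\item \textbf{A Self-Contained Argument}: Beyond textbook facts, we quote only the Markov chain tree theorem, and we use it only for the heterogeneity gap.
\end{itemize}

\section{Setup and Problem Formulation}

Agent $i\in[N]:=\{1,\dots,N\}$ interacts with a finite Markov decision process $(\cS,\cA,\cR_i,\cP_i)$ having $n:=|\cS|$ states. All agents follow a fixed policy $\mu$. They share a feature matrix $\Phi\in\R^{n\times d}$, $1\le d<n$, with rows $\phi(s)^\top$. Write
\[
P_i(s,s'):=\sum_a\mu(a|s)\cP_i(s'|s,a),\qquad R_i(s):=\sum_a\mu(a|s)\cR_i(s,a).
\]

In round $t$, agent $i$ draws $a_t^i\sim\mu(\cdot|s_t^i)$ and $s_{t+1}^i\sim\cP_i(\cdot|s_t^i,a_t^i)$. Put $X_t^i:=(s_t^i,a_t^i,s_{t+1}^i)$. Let $\cF_t$ be generated by the initial states and all $X_k^i$ with $k<t$, and let $\E_t:=\E[\,\cdot\,|\cF_t]$. As in \cite{naskar}, the agents sample independently, so $X_t^1,\dots,X_t^N$ are independent given $\cF_t$. The initial states are arbitrary.

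\begin{itemize}
\item[$\cA_1$] \textbf{Ergodicity}: Every $P_i$ is irreducible and aperiodic.
\end{itemize}
Thus $P_i$ has a positive stationary distribution $\pi_i$, and there are $C_E>0$ and $\alpha\in(0,1)$ with
\begin{equation}\label{e:mix}
\|P_i^k(s,\cdot)-\pi_i\|_1\le2C_E\alpha^k\qquad\text{for all } i,\ s,\text{ and } k\ge0.
\end{equation}

The task is to approximate the value function of $\mu$ by $\Phi\theta$. We use one notation for both criteria. In the \emph{average-reward} case, $\gamma:=1$, the target is the differential value function, and the average reward $r_i^*:=\pi_i^\top R_i$ must be estimated as well. In the \emph{discounted} case, $\gamma\in[0,1)$ is the discount factor and we set $r_i^*:=0$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\nm{Y}:=(\E\|Y\|^2)^{1/2}$.

\section{Main Results}

Fix $\beta\in(1/2,1)$, the stepsize $\beta_t:=(t+1)^{-\beta}$, and initial values $\theta_0\in\R^d$ and $r_0\in\R$. In both algorithms of \cite{naskar}, the server averages the agents' TD directions and keeps the PR average:
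\begin{equation}\label{e:alg}
\theta_{t+1}=\theta_t+\frac{\beta_t}{N}\sum_{i=1}^N\phi(s_t^i)\Big[\cR_i(s_t^i,a_t^i)-r_t+\big(\gamma\phi(s_{t+1}^i)-\phi(s_t^i)\big)^\top\theta_t\Big],
\qquad \bar\theta_T=\frac1T\sum_{t=0}^{T-1}\theta_t .
\end{equation}
In the discounted algorithm, ExpFedTD(0), we have $r_t\equiv0$. In the average-reward algorithm, AvgFedTD(0), the agents update local reward estimates with stepsize $1/(t+1)$ and the server averages them. This amounts to
\begin{equation}\label{e:r}
r_t=\frac1{Nt}\sum_{k=0}^{t-1}\sum_{i=1}^N\cR_i(s_k^i,a_k^i),\qquad t\ge1.
\end{equation}

The remaining assumptions are also those of \cite{naskar}.
\begin{itemize}
\item[$\cA_2$] \textbf{Heterogeneity bound}: For all $i,j$, we have $|P_i-P_j|\le\ep P_i$ entrywise and $\|\cR_i-\cR_j\|\le\er$.
\item[$\cA_3$] \textbf{Bounded rewards}: All rewards lie in $[-\Rm,\Rm]$, where $\Rm>0$.
\item[$\cA_4$] \textbf{Features}: $\Phi$ has rank $d$ and Frobenius norm $1$. In the average-reward case, its range contains no nonzero constant vector.
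\end{itemize}

With $D_i:=\operatorname{diag}(\pi_i)$, define
\[
A_i:=\Phi^\top D_i(I-\gamma P_i)\Phi,\qquad b_i:=\Phi^\top D_iR_i,\qquad v_i:=\Phi^\top\pi_i .
\]
Let $A,b,v,r^*$ be the averages of $A_i,b_i,v_i,r_i^*$ over $i$. For $V=\Phi x$, $s\sim\pi_i$, and $s'\sim P_i(s,\cdot)$,
\[
x^\top A_ix=(1-\gamma)\,\E V(s)^2+\tfrac\gamma2\,\E\big(V(s)-V(s')\big)^2,
\]
which is positive for $x\neq0$ by $\cA_1$ and $\cA_4$. Also, $\|\phi(s)\|\le1$ gives $\|A\|\le2$. Hence
\[
\lambda:=\lambda_{\min}(A+A^\top)\in(0,4],\qquad \|A^{-1}\|\le2/\lambda .
\]
The local and global solutions are $\theta_i^*:=A_i^{-1}(b_i-v_ir_i^*)$ and $\theta^*:=A^{-1}(b-vr^*)$. Table~\ref{tab:const} lists the constants in our bounds.

\begin{table}[h]
\centering
\caption{Constants. Numerical factors have not been optimized.}\label{tab:const}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|l||c|l|}
\hline
$K$ & $1+2C_E/(1-\alpha)$ & $C_\theta$ & $6B^2\Lambda^2/(1-\beta)$\\
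$B$ & $\Rm+\|\theta^*\|+\|\theta_0\|+|r_0|$ & $\eta$ & $(n-1)\ep$\\
$\Lambda$ & $(150K/\lambda)^2$ & $h_r$ & $\er+\eta\Rm$\\
$C_0$ & $4e^{3\Lambda/(1-\beta)}$ & $h_\theta$ & $\|A^{-1}\|\big(\er+3\eta\Rm+2n\ep\max_i\|\theta_i^*\|\big)$\\
\hline
\end{tabular}
\end{table}

\begin{theorem}[AvgFedTD(0)]\label{t:avg}
Under $\cA_1$--$\cA_4$, the iterates of \textnormal{AvgFedTD(0)} satisfy, for every $i\in[N]$ and $T\ge1$,
\begin{align}
\E(r_T-r_i^*)^2&\le K^2\Rm^2\left[\frac4{NT}+\frac{16}{T^2}\right]+2h_r^2,\label{e:main.r}\\
\E\|\bar\theta_T-\theta_i^*\|^2&\le C_\theta\left[\frac1{NT}+\frac1{(1-\beta)^2T^{2\beta}}+\frac{C_0^2}{T^2}\right]+2h_\theta^2.\label{e:main.theta}
\end{align}
\end{theorem}

\begin{theorem}[ExpFedTD(0)]\label{t:exp}
Under $\cA_1$--$\cA_4$, the iterates of \textnormal{ExpFedTD(0)} satisfy \eqref{e:main.theta} for every $i\in[N]$ and $T\ge1$.
\end{theorem}

\begin{remark}
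The constants hide no growth in $N$, because $\lambda\ge\min_i\lambda_{\min}(A_i+A_i^\top)$ and $\|\theta^*\|\le4\Rm/\lambda$. The gaps $2h_r^2$ and $2h_\theta^2$ are $O((\ep+\er)^2)$. Lemma~\ref{l:compare} shows that they are at most the gaps $H_r$ and $H_\theta$ of \cite{naskar}.
\end{remark}

\begin{remark}
For $T$ beyond a threshold $t_*$, \cite[Theorem III.1]{naskar} bounds the same two errors by
\[
\frac{C_{r,\mathrm{quad}}}{(T+1)^2}+\frac{C_{r,\mathrm{lin}}\tau_T^2}{N(T+1)}+H_r
\qquad\text{and}\qquad
\frac{C_{\bar\theta,\mathrm{quad}}\ln^2T}{(T+1)^{2\beta}}+\frac{C_{\bar\theta,\mathrm{lin}}\tau_T^2}{N(T+1)}+H_\theta,
\]
where $\tau_T=\Theta(\ln T)$. Since $T\ge(T+1)/2$ and $T^{-2}\le T^{-2\beta}$, Theorem~\ref{t:avg} gives these bounds without $\tau_T^2$, $\ln^2T$, or a threshold, though with different rate constants. Both analyses have an exponentially large transient constant. We do not claim that ours is smaller, but it multiplies only $T^{-2}$.

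The constants tabulated in \cite{naskar} can also be recovered. There $t_*\ge t_U$ for a quantity $t_U$ whose value the table omits. The four rate constants have positive lower bounds independent of $t_*$, and $C_{r,\mathrm{quad}}\ge8\Rm^2(t_*+1)^2$. As $\tau_T$ and $\ln T$ tend to infinity, our bounds lie below the displayed ones for all $T>t_*$ once $t_U$ is large enough.
\end{remark}

\begin{remark}
Theorem~\ref{t:exp} gives the $O(1/(NT))$ rate of \cite[Theorem III.2]{naskar}, with a constant independent of $N$ as soon as $T^{2\beta-1}\ge N$. A bound valid for all $N$ and $T$ must have a transient term. For example, take identical agents with two states, $\gamma=0$, $\phi\equiv1/\sqrt2$, and a constant reward. Then $\theta_{t+1}-\theta^*=(1-\beta_t/2)(\theta_t-\theta^*)$, so $|\bar\theta_T-\theta^*|\ge|\theta_0-\theta^*|/T$ for every $N$.
\end{remark}

\section{Proofs}

Section~\ref{s:main} reduces the theorems to three lemmas. Section~\ref{s:key} proves the two lemmas that give the rates, using a decomposition of the noise. Section~\ref{s:rest} proves that decomposition and treats the heterogeneity gap.

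\subsection{Proofs of Theorems~\ref{t:avg} and~\ref{t:exp}}\label{s:main}

The following lemmas hold under either criterion.

\begin{lemma}\label{l:gap}
For every $i$, we have $|r^*-r_i^*|\le h_r$ and $\|\theta^*-\theta_i^*\|\le h_\theta$.
\end{lemma}

\begin{lemma}\label{l:r}
For $T\ge1$, we have $\nm{r_T-r^*}\le K\Rm\big(2/T+1/\sqrt{NT}\big)$.
\end{lemma}

\begin{lemma}\label{l:theta}
For $T\ge1$,
\[
\nm{\bar\theta_T-\theta^*}\le\frac{B\Lambda}{\sqrt{1-\beta}}\cdot\frac{Q_T}{T},
\qquad\text{where}\quad Q_T:=\sqrt{\frac TN}+\frac{T^{1-\beta}}{1-\beta}+C_0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{t:avg} and~\ref{t:exp}]
We have $\|\bar\theta_T-\theta_i^*\|^2\le2\|\bar\theta_T-\theta^*\|^2+2\|\theta^*-\theta_i^*\|^2$. Lemmas~\ref{l:gap} and~\ref{l:theta}, together with $(x+y+z)^2\le3(x^2+y^2+z^2)$, give \eqref{e:main.theta}. In the same way, Lemmas~\ref{l:gap} and~\ref{l:r} give \eqref{e:main.r}.
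\end{proof}

\subsection{Proofs of the Key Intermediate Lemmas}\label{s:key}

Mixing and independence are used only through the next lemma. It is the usual Poisson decomposition, applied to each agent separately and then averaged.

\begin{lemma}\label{l:poisson}
Let $f_1,\dots,f_N$ map $\cS\times\cA\times\cS$ to a Euclidean space, with $\|f_i\|\le L$ everywhere. Let $\bar f_i$ be the mean of $f_i(X_t^i)$ when $s_t^i\sim\pi_i$. Then, for $t\ge0$,
\[
\frac1N\sum_i\big(f_i(X_t^i)-\bar f_i\big)=u_t-u_{t+1}+m_t,
\]
where $u_t$ is $\cF_t$-measurable, $m_t$ is $\cF_{t+1}$-measurable, and
\[
\|u_t\|\le KL,\qquad \E_tm_t=0,\qquad \E_t\|m_t\|^2\le K^2L^2/N .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:r}]
In the discounted case, $r_T=r^*=0$. Otherwise, apply Lemma~\ref{l:poisson} with $f_i=\cR_i$. By \eqref{e:r},
\[
T(r_T-r^*)=u_0-u_T+\sum_{t<T}m_t .
\]
Martingale differences are orthogonal, so the right side has $L^2$ norm at most $K\Rm(2+\sqrt{T/N})$.
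\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:theta}]
Dividing the rewards, $r_0$, and $\theta_0$ by $B$ divides all iterates and solutions by $B$, and leaves $K$ and $\lambda$ unchanged. We may therefore assume $B=1$.

Put $\Delta_t:=\theta_t-\theta^*$, $\rho_t:=r_t-r^*$, and $x_t:=\nm{\Delta_t}$. The update \eqref{e:alg} reads
\begin{equation}\label{e:rec}
(t+1)^\beta(\Delta_{t+1}-\Delta_t)=\hat z_t-\hat A_t\Delta_t-\rho_t\hat v_t,
\end{equation}
where $\hat v_t:=\frac1N\sum_i\phi(s_t^i)$ and
\[
\hat A_t:=\frac1N\sum_i\phi(s_t^i)\big(\phi(s_t^i)-\gamma\phi(s_{t+1}^i)\big)^\top,\qquad
\hat z_t:=\frac1N\sum_i\phi(s_t^i)\big(\cR_i(s_t^i,a_t^i)-r^*\big)-\hat A_t\theta^* .
\]
Both $\hat A_t$ and $\hat z_t$ are averages over $i$ of functions of $X_t^i$ with norm at most $2$, where we use the Frobenius norm for matrices. Their stationary means are $A$ and $b-vr^*-A\theta^*=0$. Since $|\rho_t|\le2$ and $\|\hat v_t\|\le1$, we also have
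\begin{equation}\label{e:step}
\|\Delta_0\|\le1,\qquad \|\Delta_{t+1}-\Delta_t\|\le2\beta_t\big(\|\Delta_t\|+2\big).
\end{equation}

\medskip\noindent\textbf{Step 1: The identity.}
Lemma~\ref{l:poisson} with $L=2$ gives
\[
\hat z_t=u_t-u_{t+1}+m_t,\qquad \hat A_t=A+U_t-U_{t+1}+M_t .
\]
For $t\ge1$, define
\[
p_t:=u_t-U_t\Delta_t,\qquad w_t:=t^\beta\Delta_t+p_t,\qquad \xi_t:=m_t-M_t\Delta_t .
\]
Then $w_t$ is $\cF_t$-measurable and $\E_t\xi_t=0$. Substituting the two decompositions in \eqref{e:rec} yields
\begin{equation}\label{e:id}
\boxed{\,w_{t+1}-w_t=-A\Delta_t+\xi_t+e_t\,}
\end{equation}
with the remainder
\[
e_t:=\big((t+1)^\beta-t^\beta\big)\Delta_t-U_{t+1}(\Delta_{t+1}-\Delta_t)-\rho_t\hat v_t .
\]
Lemma~\ref{l:poisson} shows that $\|p_t\|\le2K(1+\|\Delta_t\|)$ and $\nm{\xi_t}\le2K(1+x_t)/\sqrt N$. By \eqref{e:step} and Lemma~\ref{l:r},
\[
\nm{e_t}\le t^{\beta-1}x_t+4Kt^{-\beta}(x_t+2)+2K/t+K/\sqrt{Nt}.
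\]
Set $\sigma_t:=t^{\beta-1}x_t+t^{-\beta}+(Nt)^{-1/2}$. Because $t^{-1}\le t^{-\beta}\le t^{\beta-1}$, these estimates imply
\begin{equation}\label{e:sizes}
\nm{p_t}\le2Kt^\beta\sigma_t,\qquad \nm{e_t}\le10K\sigma_t,\qquad \E\|\xi_t\|^2\le8K^2\big(x_t^2+1/N\big).
\end{equation}

\medskip\noindent\textbf{Step 2: Squaring the identity.}
We prove the energy estimate
\begin{equation}\label{e:energy}
\E\|w_T\|^2+S_T\le\Lambda Q_T^2,\qquad\text{where}\quad S_T:=\sum_{t=1}^{T-1}t^\beta x_t^2 .
\end{equation}
We have $\E\langle w_t,\xi_t\rangle=0$ and $2\langle\Delta_t,A\Delta_t\rangle\ge\lambda\|\Delta_t\|^2$. Hence, by \eqref{e:id},
\begin{align*}
\E\|w_{t+1}\|^2-\E\|w_t\|^2
&=2\,\E\langle t^\beta\Delta_t+p_t,\,e_t-A\Delta_t\rangle+\E\|\xi_t+e_t-A\Delta_t\|^2\\
&\overset{(a)}{\le}t^\beta\big[-\lambda x_t^2+28Kx_t\sigma_t+340K^2\sigma_t^2\big]+36K^2\big(x_t^2+1/N\big)\\
&\overset{(b)}{\le}\frac\lambda4\Big[-2t^\beta x_t^2+\Lambda\big(\underbrace{t^{2\beta-1}x_t^2+t^{-\beta}+1/N}_{=:\,y_t}\big)\Big].
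\end{align*}
Here (a) uses the Cauchy--Schwarz inequality, $\|A\|\le2$, and \eqref{e:sizes}. For (b), use $28Kx_t\sigma_t\le\frac\lambda2x_t^2+392K^2\sigma_t^2/\lambda$, followed by $t^\beta\sigma_t^2\le3y_t$ and $x_t^2+1/N\le y_t$. Since $\lambda\le4$, the resulting coefficient of $y_t$ is at most $5400K^2/\lambda\le\lambda\Lambda/4$.

For $t\ge t_0:=\Lambda^{1/(1-\beta)}$, we have $\Lambda t^{2\beta-1}\le t^\beta$, so half of the negative term absorbs $\Lambda t^{2\beta-1}x_t^2$. The earlier times contribute only a constant. Indeed, for $t<t_0$, \eqref{e:step} gives
\[
\|\Delta_t\|+2\le3\prod_{k<t}(1+2\beta_k)\le3e^{2t^{1-\beta}/(1-\beta)}\le3e^{2\Lambda/(1-\beta)},
\]
and therefore $\sum_{1\le t<t_0}t^{2\beta-1}x_t^2\le9t_0^2e^{4\Lambda/(1-\beta)}\le9e^{6\Lambda/(1-\beta)}$. Also, $\|\Delta_1\|\le7$, so $\|w_1\|\le23K$ and $\frac4\lambda\|w_1\|^2\le\Lambda$. Summing (b) over $1\le t<T$ now gives
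\[
\frac4\lambda\,\E\|w_T\|^2+S_T\le\Lambda\Big(1+9e^{6\Lambda/(1-\beta)}+\frac{T^{1-\beta}}{1-\beta}+\frac TN\Big)\le\Lambda Q_T^2 .
\]
As $4/\lambda\ge1$, this proves \eqref{e:energy}.

\medskip\noindent\textbf{Step 3: Summing the identity.}
Adding up \eqref{e:id} over $1\le t<T$, we get
\[
TA(\bar\theta_T-\theta^*)=(A\Delta_0+w_1)-w_T+\sum_{t=1}^{T-1}\xi_t+\sum_{t=1}^{T-1}e_t .
\]
Let $Z:=KQ_T\sqrt{\Lambda/(1-\beta)}$. The first term has norm at most $25K\le Z$, and $\nm{w_T}\le Z$ by \eqref{e:energy}. Orthogonality of the $\xi_t$, together with \eqref{e:sizes} and \eqref{e:energy}, gives
\[
\E\Big\|\sum_{t=1}^{T-1}\xi_t\Big\|^2\le8K^2\big(S_T+T/N\big)\le(4Z)^2 .
\]
Finally, the Cauchy--Schwarz inequality and $\sum_{t\ge1}t^{\beta-2}\le2/(1-\beta)$ give
\[
\sum_{t=1}^{T-1}\nm{e_t}\le10K\sum_{t=1}^{T-1}\sigma_t
\le10K\bigg(\sqrt{\frac{2S_T}{1-\beta}}+\frac{T^{1-\beta}}{1-\beta}+2\sqrt{\frac TN}\bigg)\le35Z .
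\]
Thus $T\nm{\bar\theta_T-\theta^*}\le41Z\|A^{-1}\|\le82Z/\lambda\le\Lambda Q_T/\sqrt{1-\beta}$.
\end{proof}

\subsection{Proofs of Remaining Technical Results}\label{s:rest}

\begin{proof}[Proof of Lemma~\ref{l:poisson}]
Let $g_i(s)$ be the mean of $f_i(X_t^i)$ when $s_t^i=s$, and put $\psi_i:=\sum_{k\ge0}(P_i^kg_i-\bar f_i)$. By \eqref{e:mix}, the series converges and $\|\psi_i(s)\|\le(K-1)L$. It solves the Poisson equation $g_i+P_i\psi_i=\bar f_i+\psi_i$. Hence $Y_t^i:=f_i(X_t^i)+\psi_i(s_{t+1}^i)$ satisfies
\[
\|Y_t^i\|\le KL,\qquad \E_tY_t^i=\bar f_i+\psi_i(s_t^i).
\]
The decomposition follows with $u_t:=\frac1N\sum_i\psi_i(s_t^i)$ and $m_t:=\frac1N\sum_i(Y_t^i-\E_tY_t^i)$. Given $\cF_t$, the $Y_t^i$ are independent, so their variances add and $\E_t\|m_t\|^2\le K^2L^2/N$.
\end{proof}

The proof of Lemma~\ref{l:gap} is deterministic. Like \cite[Theorem 1]{wang}, it perturbs the linear system that defines $\theta_i^*$. Its first step is a variant of O'Cinneide's bound \cite{ocinneide} for stationary distributions.

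\begin{proof}[Proof of Lemma~\ref{l:gap}]
We use the Markov chain tree theorem \cite{tree}: the stationary distribution of an irreducible stochastic matrix $P$ is $\pi(s)=q_s/\sum_{s'}q_{s'}$, where $q_s$ is the sum, over spanning trees directed towards $s$, of the product of the $n-1$ entries of $P$ on the tree's edges.

Move $P$ linearly from $P_i$ to $P_j$ in unit time. Applying $\cA_2$ to both $(i,j)$ and $(j,i)$ gives $|\dot P|\le\ep P$ entrywise. Thus $\ell_s:=\dot q_s/q_s$ satisfies $|\ell_s|\le\eta$. Since $\dot\pi(s)=\pi(s)(\ell_s-\pi^\top\ell)$, the norm $\|\dot\pi\|_1$ is at most the standard deviation of $\ell$ under $\pi$, which is at most $\eta$. Therefore
\[
\|\pi_j-\pi_i\|_1\le\eta .
\]
It follows that $|r_j^*-r_i^*|\le\er+\eta\Rm$. Averaging over $j$ proves the first claim.

Next, $A_j$ is the mean of $\phi(s)(\phi(s)-\gamma\phi(s'))^\top$ under the law $\pi_j(s)P_j(s,s')$. Any two of these laws are within $\eta+\ep=n\ep$ in $\ell_1$, so $\|A-A_i\|\le2n\ep$.

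Put $c:=b-vr^*$ and $c_i:=b_i-v_ir_i^*$. Draw $J$ uniformly from $[N]$ and then $s\sim\pi_J$. In the average-reward case, $c$ is the covariance
\[
c=\E[\phi(s)R_J(s)]-\E[\phi(s)]\,\E[R_J(s)],
\]
and in the discounted case it is the first term alone. Replacing $R_J$ by $R_i$ changes $c$ by at most $\er$, by the Cauchy--Schwarz inequality. Replacing the law of $s$ by $\pi_i$ then changes it by at most $\eta\Rm$ for each expectation, and produces $c_i$. Hence $\|c-c_i\|\le\er+3\eta\Rm$. The second claim follows from
\[
A(\theta^*-\theta_i^*)=(c-c_i)-(A-A_i)\theta_i^* .\qedhere
\]
\end{proof}

This completes the proofs of both theorems. It remains to compare our gaps with those tabulated in \cite{naskar}. Put
\[
C_d:=\Big(\frac{1+\ep}{1-\ep}\Big)^n-1,\qquad a_\varepsilon:=\ep\sqrt n+C_d(1+\sqrt n),\qquad b_\varepsilon:=\sqrt n\,(\er+C_d\Rm).
\]
After writing out the condition number $\kappa(A_i)=\|A_i\|\|A_i^{-1}\|$, those gaps are
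\[
H_r=2(\er+C_d\Rm)^2,\qquad
H_\theta=\max_i\frac{2\|A_i^{-1}\|^2}{(1-a_\varepsilon\|A_i^{-1}\|)^2}
\left[a_\varepsilon^2\|\theta_i^*\|^2+b_\varepsilon^2\,\frac{\|A_i\|^2\|\theta_i^*\|^2}{\|A_i\theta_i^*\|^2}\right].
\]
The discounted gap $\hat H$ is the second expression evaluated at the discounted $A_i$ and $\theta_i^*$. These perturbation formulas presuppose that $\ep<1$ and that $a_\varepsilon\|A_i^{-1}\|<1$ and $\theta_i^*\ne0$ for every $i$. Lemma~\ref{l:gap} needs none of these conditions.

\begin{lemma}\label{l:compare}
Under the conditions just stated, $2h_r^2\le H_r$ and $2h_\theta^2\le H_\theta$.
\end{lemma}

\begin{proof}
Bernoulli's inequality gives $C_d\ge2n\ep\ge\eta$, which proves the first claim. Since $n\ge2$ and $2n^3\ge9(n-1)^2$, it also gives $2n\ep\le a_\varepsilon/\sqrt2$ and $\er+3\eta\Rm\le b_\varepsilon/\sqrt2$. For the $i$ that maximizes $\|\theta_i^*\|$, we obtain
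\[
h_\theta^2\le\|A^{-1}\|^2\big(a_\varepsilon^2\|\theta_i^*\|^2+b_\varepsilon^2\big).
\]
Now $\|A-A_i\|\le a_\varepsilon$ implies $\|A^{-1}\|\le\|A_i^{-1}\|/(1-a_\varepsilon\|A_i^{-1}\|)$. Together with $\|A_i\theta_i^*\|\le\|A_i\|\|\theta_i^*\|$, this proves the second claim.
\end{proof}

\section{Conclusion and Future Directions}

The parameter-free linear speedup of \cite{naskar} follows from telescoping one corrected, rescaled error and its square. The proof also shows why the stepsize needs no tuning. The restoring term in the energy estimate has weight $t^\beta$, while the competing terms have weight at most $t^{2\beta-1}$. The former therefore dominates eventually, whatever the mixing rate and the matrix $A$.

Two questions remain. Our transient constant $C_0$ comes from a worst-case bound on the early iterates, and the structure of the TD update may allow a much smaller one. It would also be useful to know whether an identity like \eqref{e:id} can handle several local updates between communication rounds, or the nonlinear drift of $Q$-learning.

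\end{document}
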